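\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\Usfer}{{\mathbb S}}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\Equi}{{\mathcal S}{\mathcal E}}
\newcommand{\Kmap}{{\mathcal K}}
\newcommand{\Ufam}{{\mathcal U}}
\newcommand{\MPEC}{{\rm MPEC}}
\newcommand{\VEP}{{\rm VEP}}
\newcommand{\Der}{{\rm D}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\defect}{\operatorname{def}}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}

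\title[Affine approximation of concave constraint mappings]
{On the affine approximation of concave constraint mappings in
mathematical programming with equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The gap function of a parameterized strong vector equilibrium problem
is convex if the bifunction is cone-concave and the feasible set depends
concavely on the parameter. The evident concave mappings are unions of
affine ones. This paper determines how far a concave mapping can be from
containing an affine one. For every concave compact-valued mapping from
$\R^p$ to $\R^n$, some affine rule stays within
$O(\sqrt{\min\{p,n\}})$ times the diameter of the feasible set, at every
value of the parameter. This order is optimal for all $p\ge1$ and
$n\ge2$. For $p,n\ge3$ it remains optimal for odd fans, even locally and
among all differentiable rules. Moreover, an odd fan in dimension three
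is constructed for which the affine hulls of the values admit no affine
selection.
\end{abstract}

\maketitle


\section{Introduction and problem statement}

In a mathematical program with equilibrium constraints, the leader's
variable acts on the follower in two ways. It changes the equilibrium
condition, and it moves the set on which that condition is imposed.
Uderzo \cite{Uder23} studies programs of the form
$$
  \min\varphi(\xi,x) \quad \hbox{ subject to } \quad x\in\Equi(\xi),\
  \xi\in\Omega,  \leqno (\MPEC)
$$
where $\Equi(\xi)$ is the solution set of the strong vector equilibrium
problem
$$
  \hbox{ find $x\in\Kmap(\xi)$ such that } f(\xi,x,z)\in C,
  \quad\forall z\in\Kmap(\xi).  \leqno  (\VEP(\xi))
$$
Here $C\subset\R^m$ is a closed, convex, pointed cone and
$\Kmap:\R^p\rightrightarrows\R^n$ describes the moving feasible set. The
equilibrium constraint is penalized by the merit function
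$\varsigma=\nu+\mu$, with
$$
  \nu(\xi,x)=\sup_{z\in\Kmap(\xi)}\dist{f(\xi,x,z)}{C},\qquad
  \mu(\xi,x)=\dist{x}{\Kmap(\xi)}.
$$
Although its index set moves, the supremum $\nu$ is convex whenever $f$
is $C$-concave and $\Kmap$ is {\it concave}, that is,
$$
  \Kmap(t\xi_1+(1-t)\xi_2)\subseteq t\Kmap(\xi_1)+(1-t)\Kmap(\xi_2),
  \quad\forall\xi_1,\xi_2\in\R^p,\ \forall t\in[0,1]
$$
(see \cite[Lemma 2.6]{Uder23}). Concavity is assumed again in
\cite[Lemma 3.8 and Theorem 3.10]{Uder23}, where the subdifferential of
$\nu$ is approached by replacing the moving set with a larger, fixed one.

There is an evident way to produce concave mappings: take a family
$\Ufam$ of affine maps and let
$\Kmap(\xi)=\Ufam(\xi)=\{a(\xi):\ a\in\Ufam\}$. In that case the motion
causes no difficulty. The function $\nu$ is a supremum over the fixed
index set $\Ufam$, and each $a\in\Ufam$ is a feasible response rule for
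the follower. The present paper asks {\it how far from this model a
concave mapping can be}. For a mapping $\Kmap$ with nonempty compact
values, define its {\it affine defect} $\defect\Kmap$ as the infimum of
all $c\ge0$ for which some affine map $a:\R^p\longrightarrow\R^n$
satisfies
\begin{equation}   \label{in:defect}
  \mu(\xi,a(\xi))\le c\,\diam\Kmap(\xi),\quad\forall\xi\in\R^p.
\end{equation}
The problem is to estimate
$$
  \Delta(p,n)=\sup\{\defect\Kmap:\ \Kmap:\R^p\rightrightarrows\R^n
  \hbox{ concave, with nonempty compact values}\}.
$$
Even finiteness needs a proof, because (\ref{in:defect}) is required on
the whole space and allows no error where $\Kmap(\xi)$ is a singleton.
The main result is that, with an absolute constant $c_0>0$,
\begin{equation}   \label{in:main}
  c_0\sqrt{\min\{p,n\}}\ \le\ \Delta(p,n)\ \le\
  \min\{\sqrt n,\ 1+\sqrt{p+1}\},\qquad\forall p\ge1,\ \forall n\ge2.
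\end{equation}
For $p,n\ge3$ the lower estimate is realized by odd fans, which are the
homogeneous concave mappings with convex compact values. Consequently, it
cannot be avoided by working near a reference point or by admitting
nonlinear differentiable rules.

Earlier work concerns exact selections, that is, the question whether
$\defect\Kmap=0$. For interval-valued mappings the answer is positive, by
the sandwich theorem (see \cite{Waso95}). Fans were introduced by Ioffe
\cite{Ioff81}, who studied when they are generated by linear operators,
and they serve as examples of concave mappings in \cite{Uder19}. The
closest results are due to Khovanskii and Novikov, who investigated
graphs of concave convex-valued mappings under the name of convex-concave
sets. They found such a mapping $\R\rightrightarrows\R^2$ without affine
selections \cite{KhoNov3}. The projectivized graph of an odd fan is an
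$L$-convex-concave set in their sense. Thus the Main Hypothesis of
\cite{KhoNov1} predicts that every odd fan has defect zero, and they
proved this for $p=n=2$ \cite{KhoNov2}. The results below contradict that
hypothesis for $p,n\ge3$. No priority is claimed for the bare existence
of fans without linear selections. The subject here is the size of the
failure, for which neither an upper estimate nor an unbounded lower
estimate seems to have been known. For mappings with convex graph, which
satisfy the opposite inclusion, see \cite{Ruts12} on affine selections
and \cite{BerGoy12} on the cost of affine policies in robust optimization.

Section \ref{Sect:2} collects the tools that are needed. In Section
\ref{Sect:3} the estimates (\ref{in:main}) are proved. Section
\ref{Sect:4} shows that, already for odd fans in dimension three, the
error cannot be bounded by any dilation of the set $\Kmap(\xi)$ itself.
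It ends with the consequences for the solution mapping $\Equi$.


\section{Notation and preliminaries}    \label{Sect:2}

The Euclidean norm is denoted by $\|\cdot\|$, its unit ball by $\Uball$
and its unit sphere by $\Usfer$. The symbols $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ have their usual meaning, $\aff S$ is the affine hull
of $S$, and $\Der^2g$ is the Hessian of $g$. The abbreviations p.h. and
u.s.c. mean positively homogeneous (of degree one) and upper
semicontinuous. A {\it Hilbertian seminorm} is the square root of a
positive semidefinite quadratic form. The relation $g_1\asymp g_2$ means
that $\theta^{-1}g_2\le g_1\le\theta g_2$ for some constant $\theta\ge1$.

\subsection{Concave mappings and fans}

Two properties of the defect will be used repeatedly. First, a finite
defect is attained, because the affine maps satisfying (\ref{in:defect})
with a given $c$ form a compact set. Hence $\defect\Kmap=0$ iff $\Kmap$
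has an affine selection. Second, the mapping
\begin{equation}   \label{eq:pad}
  (\xi,\xi')\mapsto\Kmap(\xi)\times\{\nullv\}
\end{equation}
has defect at least $\defect\Kmap$, so examples can be carried to higher
dimensions.

\begin{definition}[Odd fan]
A mapping $\Kmap:\R^p\rightrightarrows\R^n$ with nonempty, convex, compact
values is an {\it odd fan} if
$$
  \Kmap(t\xi)=t\Kmap(\xi),\qquad
  \Kmap(\xi+\xi')\subseteq\Kmap(\xi)+\Kmap(\xi'),
  \qquad\forall t\in\R,\ \forall\xi,\xi'\in\R^p.
$$
\end{definition}

Odd fans are concave and Lipschitz continuous in the Hausdorff metric.
Inclusions between convex compact sets amount to inequalities between
support functions. Therefore a mapping with such values is concave iff
$h(\xi,y)=\max_{x\in\Kmap(\xi)}\langle x,y\rangle$ is convex in $\xi$. For
the same reason, odd fans correspond bijectively to the real-valued
functions $h$ such that
$$
  h \hbox{ is sublinear in each variable and } h(-\xi,-y)=h(\xi,y)
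  \leqno (\mathcal F)
$$
(see \cite{Ioff81}). The next example is an explicit instance of the
strip construction of \cite[Section 5]{KhoNov3}.

\begin{example}    \label{ex:strip}
For $\xi\in\R$ put $v(\xi)=(e^\xi,e^{-\xi})$,
$u(\xi)=\frac12\cos\xi\,(-e^\xi,e^{-\xi})$ and
$\Kmap(\xi)=u(\xi)+[-1,1]v(\xi)$. Then $v''=v$ and $u''=(\sin\xi)v$. With
$g=\langle v,y\rangle$, the support function is $\langle u,y\rangle+|g|$.
Its distributional second derivative is at least $g\sin\xi+|g|\ge0$, so
$\Kmap$ is concave. Every $x\in\Kmap(\xi)$ satisfies
$e^\xi x_2-e^{-\xi}x_1=\cos\xi$. Letting $\xi\to\pm\infty$ shows that
affine functions $x_1,x_2$ of $\xi$ cannot satisfy this identity. Thus
$\defect\Kmap>0$.
\end{example}

\subsection{Convexity tests}

\begin{lemma}[Local supports]    \label{lem:locsupp}
Let $g:\R\longrightarrow\R$ be u.s.c. Suppose that for every $\bar t$ there
is $s\in\R$ with $g(t)\ge g(\bar t)+s(t-\bar t)$ for all $t$ near $\bar t$.
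Then $g$ is convex.
\end{lemma}

\begin{proof}
Suppose that $g$ exceeds its chord $l$ somewhere on $[t_0,t_1]$. For small
$\epsilon>0$, the function $g(t)-l(t)+\epsilon(t-t_0)(t-t_1)$ attains its
maximum on $[t_0,t_1]$ at an interior point. Near that point it has a
strictly convex minorant taking the same value there, which is impossible.
\end{proof}

\begin{lemma}[Comparison of curvatures]    \label{lem:curv}
\
\begin{itemize}
\item[(i)] If $N_1,N_2$ are Hilbertian seminorms and
$\theta^{-1}N_2\le N_1\le\theta N_2$, with $\theta\ge1$, then
$\theta^3N_1-N_2$ is convex.

\item[(ii)] Let $d\ge2$ and $L\ge0$. If $g:\R^d\longrightarrow\R$ is p.h.,
$C^2$ off the origin, and $\Der^2g\ge-L\,{\rm Id}$ on $\Usfer$, then
$g+L\|\cdot\|$ is convex.
\end{itemize}
\end{lemma}

\begin{proof}
(i) After factoring out the common kernel, both seminorms are norms. For
$x\ne\nullv$ one has
$$
  \Der^2N_i(x)(v,v)=\frac{\min_{t\in\R}N_i(v+tx)^2}{N_i(x)},
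$$
whence $\Der^2N_2\le\theta^3\Der^2N_1$. On lines through the origin the
function is convex because it is p.h. and nonnegative.

(ii) At $x\in\Usfer$ the Hessians of $g$ and of the norm both annihilate
$x$, and the latter is the identity on $x^\perp$. This gives convexity on
lines missing the origin. It extends to the other lines by continuity.
\end{proof}

\subsection{Two results on finite-dimensional normed spaces}

The following classical theorems will be used without proof.

\begin{theorem}[Kadets--Snobar \cite{KadSno71}]    \label{thm:KS}
Every subspace $H$ of a finite-dimensional normed space is the range of a
linear projection of norm at most $\sqrt{\dim H}$.
\end{theorem}

Applying this to the annihilator of $H$, and subtracting the adjoint
projection from the identity, one also obtains a projection onto $H$ of
norm at most $1+\sqrt{{\rm codim}\,H}$.

\begin{theorem}[Kashin \cite{Kash77}]    \label{thm:Kashin}
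There is an absolute constant $\kappa\in(0,1]$ such that, for every
$k\ge1$, some $k$-dimensional subspace $H\subset\R^{2k}$ satisfies
$\|v\|_1\ge\kappa\sqrt k\,\|v\|$ for all $v\in H$.
\end{theorem}


\section{Estimates of the affine defect via projections}    \label{Sect:3}

Set $\Lambda=\min\{\sqrt n,\ 1+\sqrt{p+1}\}$. The upper estimate comes from
the convexity of $\nu$ for one particular bifunction. The device of turning
an approximation problem into a projection problem on a larger space is
borrowed from the theory of quasi-linear maps (see \cite{Kalt78}).

\begin{proposition}[An affine rule]    \label{pro:upper}
Let $\Kmap:\R^p\rightrightarrows\R^n$ be concave, with nonempty compact
values. Then there is an affine map $a:\R^p\longrightarrow\R^n$ such that
\begin{equation}   \label{in:upper}
  \|x-a(\xi)\|\le\Lambda\diam\Kmap(\xi),\quad\forall\xi\in\R^p,\
  \forall x\in\Kmap(\xi).
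\end{equation}
\end{proposition}

\begin{proof}
Let $\nu(\xi,x)=\max_{z\in\Kmap(\xi)}\|x-z\|$, which corresponds to
$f(\xi,x,z)=(x-z,0)$ and $C=\{\nullv\}\times[0,+\infty)$. As in
\cite[Lemma 2.6]{Uder23}, $\nu$ is convex: write a point of
$\Kmap(t\xi_1+(1-t)\xi_2)$ as $tz_1+(1-t)z_2$, with $z_i\in\Kmap(\xi_i)$,
and use the triangle inequality. On $\X=\R\times\R^p\times\R^n$ define the
seminorm
$$
  N(v)=\inf\Big\{\sum_i|t_i|\,\nu(\xi_i,x_i):\
  v=\sum_it_i(1,\xi_i,x_i)\Big\},
$$
where the sums are finite. We claim that $N(0,\nullv,u)=\|u\|$ for all
$u\in\R^n$.

In a representation of $(0,\nullv,u)$, with $u\ne\nullv$, the positive
coefficients add up to some $T>0$ and the negative ones to $-T$. The
barycentres of the two groups of points have the form $(\xi,x^+)$ and
$(\xi,x^-)$, with the same $\xi$ and with $T(x^+-x^-)=u$. By convexity,
$$
  \sum_i|t_i|\,\nu(\xi_i,x_i)\ge T[\nu(\xi,x^+)+\nu(\xi,x^-)]
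  \ge T\|x^+-x^-\|=\|u\|.
$$
Conversely, the representation $t(1,\nullv,u/t)-t(1,\nullv,\nullv)$ gives
$N(0,\nullv,u)\le\|u\|+2t\nu(\nullv,\nullv)$ for every $t>0$. This proves
the claim.

Thus $\X/\ker N$ contains an isometric copy of $\R^n$, of codimension at
most $p+1$. By Theorem \ref{thm:KS} and the comment following it, there is
a linear map $P:\X\longrightarrow\R^n$ with $P(0,\nullv,u)=u$ and
$\|Pv\|\le\Lambda N(v)$. Put $a(\xi)=-P(1,\xi,\nullv)$. For
$x\in\Kmap(\xi)$ one obtains
$$
  \|x-a(\xi)\|=\|P(1,\xi,x)\|\le\Lambda\nu(\xi,x)\le\Lambda\diam\Kmap(\xi).
$$
\end{proof}

This proof works for any norm on $\R^n$. It uses the convexity of a single
function $\nu$, whereas concavity of $\Kmap$ makes $\nu$ convex for all
$C$-concave bifunctions. One might therefore expect a much better estimate.
To rule this out, we construct an odd fan that retracts a space onto a
Kashin subspace with a dimension-free bound, which no linear projection
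can do.

Fix $k\ge1$ and $H\subset\R^{2k}$ as in Theorem \ref{thm:Kashin}, and let
$P$ now denote the orthogonal projection onto $H$. Fix also, independently
of $k$, a norm $\Theta$ on $\R^2$ that is $C^2$ off the origin, is even in
each variable, and satisfies
$$
  \Theta(r,s)=|r|\ \hbox{ if } |s|\le|r|,\qquad
  \Theta(r,s)\ge|s|/2\ \hbox{ everywhere}.
$$
Its unit ball can be obtained by rounding the corners of
$[-1,1]\times[-2,2]$. Since $\Theta$ is nondecreasing in $|r|$ and $|s|$,
the formula
$$
  N(z)=\Theta(\|z\|,\beta\|z\|_\infty),\qquad \beta=\kappa\sqrt k/2,
$$
defines a norm on $\R^{2k}$. This norm need not be smooth, but it has
bounded curvature along enough directions to cover $H$. Those directions
are found by keeping the largest coordinates fixed. The same idea is
familiar in discrepancy theory \cite{LovMek15}, and a related truncation
underlies the Kashin representations of \cite{LyuVer10}.

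\begin{lemma}[Lifting with bounded curvature]    \label{lem:lift}
There is an absolute constant $L\ge1$ with the following property. Every
$z\in\R^{2k}\backslash\{\nullv\}$ belongs to a subspace $W_z$ such that:
\begin{itemize}
\item[(i)] the restriction of $N^2/2$ to $W_z$ is $C^2$ near $z$;

\item[(ii)] if $Q_z$ is the Hessian of this restriction at $z$, then for
each $v\in H$ there is $w\in W_z$ with $Pw=v$ and
$Q_z(w,w)\le L^2\|v\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\beta\|z\|_\infty<\|z\|$, then $N=\|\cdot\|$ near $z$, and one can take
$W_z=\R^{2k}$ and $w=v$. Otherwise, the set
$J=\{i:\ |z_i|=\|z\|_\infty\}$ has at most $\beta^2$ elements. Put
$$
  W^0=\{w:\ w_i=0,\ \forall i\in J\},\qquad W_z=\R z+W^0.
$$
For $t$ near $1$ and small $w\in W^0$ one has
$\|tz+w\|_\infty=t\|z\|_\infty$. This proves (i).

Let $F=\Theta^2/2$. By homogeneity, $|F_{rr}|\le L_0^2$ off the origin for
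an absolute constant $L_0$. Since $F_r(0,s)=0$, one also has
$|F_r(r,s)|\le L_0^2r$ for $r,s>0$. Take $r=\|z\|$ and
$s=\beta\|z\|_\infty$. If $w\in W^0$ has components $w'$ and $w''$,
respectively parallel and orthogonal to $z$, then
\begin{equation}   \label{in:Qbound}
  Q_z(w,w)=F_{rr}(r,s)\|w'\|^2+\frac{F_r(r,s)}{r}\|w''\|^2
  \le L_0^2\|w\|^2.
\end{equation}
Let $R:H\longrightarrow W^0$ be the map that sets the coordinates in $J$ to
zero. For $v\in H$,
$$
  \sqrt{2k}\,\|Rv\|\ge\|Rv\|_1\ge2\beta\|v\|-\sqrt{|J|}\,\|v\|
  \ge\beta\|v\|,
$$
so $\|Rv\|\ge\kappa\|v\|/\sqrt8$. The adjoint of $R$ is the restriction of
$P$ to $W^0$. Hence each $v\in H$ equals $Pw$ for some $w\in W^0$ with
$\|w\|\le\sqrt8\|v\|/\kappa$. By (\ref{in:Qbound}), assertion (ii) holds
with $L=\max\{1,\sqrt8L_0/\kappa\}$.
\end{proof}

The form $Q_z$ is positive semidefinite, as $N^2$ is convex. By
homogeneity, $Q_z(z,\cdot)$ is the derivative of $N^2/2$ at $z$ along
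$W_z$, and $Q_z(z,z)=N(z)^2$.

\begin{lemma}[A fan of liftings]    \label{lem:fan}
Let $M=3L$. For $u\in H$ and $\xi\in\R^{2k}$ define
$$
  G(u)=\{z\in\R^{2k}:\ Pz=u,\ N(z)\le M\|u\|\},\qquad
  h(\xi,u)=\max_{z\in G(u)}\langle\xi,z\rangle.
$$
Then every $G(u)$ is nonempty and $h$ satisfies $(\mathcal F)$.
\end{lemma}

\begin{proof}
Clearly $G(\nullv)=\{\nullv\}$. For $u\ne\nullv$, let $z$ minimize $N$ on
$P^{-1}(u)$, and let $z_0\in W_z$ be a lifting of $u$ given by Lemma
\ref{lem:lift}. Minimality yields $Q_z(z,z_0-z)=0$. Therefore
$N(z)^2=Q_z(z,z_0)\le N(z)L\|u\|$, and so $z\in G(u)$.

The sets $G(u)$ are compact and $G(tu)=tG(u)$ for all $t\in\R$. Only the
convexity of $h(\xi,\cdot)$ remains to be proved. We first show that
\begin{equation}   \label{in:segment}
  \forall u,v\in H,\ \forall z\in G(u),\ \exists w:\quad
  z+tw\in G(u+tv)\ \hbox{ for all small } |t|.
\end{equation}
If $u=\nullv$, any $w\in G(v)$ will do. Otherwise, by homogeneity, one can
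assume $\|u\|=1$. If $w$ works for $v$, then $sz+rw$ works for $su+rv$,
because
$$
  z+t(sz+rw)=(1+ts)\Big(z+\frac{tr}{1+ts}\,w\Big).
$$
Since $w=\nullv$ works for $v=\nullv$, it suffices to consider a unit
vector $v\perp u$.

If $N(z)<M$, take $w=v$. Suppose that $N(z)=M$, write $Q=Q_z$, and let
$z_0,w_0\in W_z$ be liftings of $u,v$ given by Lemma \ref{lem:lift}. Both
$|Q(z,z_0)|$ and $|Q(z,w_0)|$ are at most $ML=M^2/3$. Hence the number
$$
  \alpha=\frac{Q(z,w_0)}{M^2-Q(z,z_0)}
$$
satisfies $|\alpha|\le1/2$. For $w=w_0+\alpha(z_0-z)$ one has $Pw=v$ and
$Q(z,w)=0$. By this orthogonality,
$$
  Q(w,w)\le Q(w+\alpha z,w+\alpha z)
  =Q(w_0+\alpha z_0,w_0+\alpha z_0)\le(3L/2)^2<M^2.
$$
Thus, for small $|t|$,
$$
  N(z+tw)^2=M^2+t^2Q(w,w)+o(t^2)\le M^2(1+t^2)=M^2\|u+tv\|^2,
$$
which proves (\ref{in:segment}).

Apply (\ref{in:segment}) to a point $z$ at which $h(\xi,u)$ is attained.
It gives $h(\xi,u+tv)\ge h(\xi,u)+t\langle\xi,w\rangle$ for small $|t|$.
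The function $h(\xi,\cdot)$ is u.s.c., since $G$ is locally bounded and has
closed graph. By Lemma \ref{lem:locsupp} it is convex on every line.
\end{proof}

The required mapping is the adjoint of $G$ in the sense of \cite{Ioff81}.
The trace estimate below is the usual argument showing that Kashin
subspaces are badly complemented.

\begin{proposition}[A fan with large defect]    \label{pro:lower}
For every $k\ge1$ there is an odd fan
$\Kmap:\R^{2k}\rightrightarrows\R^k$ such that
$$
  1+2\defect\Kmap\ge\frac{\kappa}{8M}\sqrt k.
$$
\end{proposition}

\begin{proof}
Identify $H$ isometrically with $\R^k$, and let $\Kmap(\xi)\subset H$ be
the convex compact set with support function $h(\xi,\cdot)$. By Lemma
\ref{lem:fan}, $\Kmap$ is an odd fan. For $\xi\in H$ one has
$h(\xi,u)=\langle\xi,u\rangle$, so $\Kmap(\xi)=\{\xi\}$. Every $z\in G(u)$
satisfies $\|z\|_\infty\le2N(z)/\beta\le2M\|u\|/\beta$. Hence, for the
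canonical basis $e_1,\dots,e_{2k}$,
$$
  \Kmap(e_i)\subseteq r\Uball,\qquad
  r=\frac{2M}{\beta}=\frac{4M}{\kappa\sqrt k}.
$$
Let an affine map $a:\R^{2k}\longrightarrow H$ satisfy (\ref{in:defect}).
It fixes every point of $H$, so it is a linear projection onto $H$ and has
trace $k$. Besides, $\|a(e_i)\|\le(1+2c)r$. It follows that
$$
  k=\sum_{i=1}^{2k}\langle a(e_i),e_i\rangle\le2k(1+2c)r,
$$
that is, $1+2c\ge\kappa\sqrt k/(8M)$.
\end{proof}

The question posed in the introduction can now be answered.

\begin{theorem}[Order of the affine defect]    \label{thm:main}
There is an absolute constant $c_0>0$ such that, for all $p\ge1$ and
$n\ge2$,
$$
  c_0\sqrt{\min\{p,n\}}\le\Delta(p,n)\le\Lambda
  \le(1+\sqrt2)\sqrt{\min\{p,n\}}.
$$
\end{theorem}

\begin{proof}
The upper estimate follows from Proposition \ref{pro:upper}. If
$\min\{p,n\}$ exceeds a sufficiently large absolute constant, the lower
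estimate follows from (\ref{eq:pad}) and Proposition \ref{pro:lower}, with
$k=\lfloor\min\{p,n\}/2\rfloor$. In the remaining cases, Example
\ref{ex:strip} and (\ref{eq:pad}) give $\Delta(p,n)\ge\Delta(1,2)>0$, and
it suffices to decrease $c_0$.
\end{proof}

\begin{remark}
Large defects also occur when the values are far from flat. Let $\Kmap$ be
an odd fan. Then $d(\xi)=\diam\Kmap(\xi)$ is a seminorm, so
$\Kmap_\epsilon(\xi)=\Kmap(\xi)+(d(\xi)+\epsilon\|\xi\|)\Uball$ is an odd
fan for every $\epsilon>0$. For $\xi\ne\nullv$, the set
$\Kmap_\epsilon(\xi)$ has positive diameter and contains a ball whose
radius is one third of that diameter. Passing to a limit of optimal affine
maps gives
$\defect\Kmap\le1+3\liminf_{\epsilon\downarrow0}\defect\Kmap_\epsilon$.
\end{remark}


\section{An obstruction in dimension three and its consequences}
\label{Sect:4}

Inequality (\ref{in:upper}) measures the error with a ball. An estimate
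independent of the norm would place $a(\xi)$ in a dilation
$\Kmap(\xi)+c[\Kmap(\xi)-\Kmap(\xi)]$. Example \ref{ex:strip} excludes this
for general concave mappings, but for odd fans with $p=n=2$ it holds with
$c=0$ by \cite{KhoNov2}. We show that for odd fans with $p=n=3$ it can fail
for every finite $c$. The construction starts from a classical
configuration, namely six points in the projective plane and their Gale
transform (see \cite{EisPop00}).

\begin{lemma}[Six dependent tensors]    \label{lem:six}
There are unit vectors $\xi_i,y_i\in\R^3$ and numbers $c_i>0$,
$i=1,\dots,6$, such that, with $S={\rm span}\{\xi_i\otimes y_i\}$:
\begin{itemize}
\item[(i)] any three of the $\xi_i$ are linearly independent, so are any
three of the $y_i$, and $\sum_ic_i\,\xi_i\otimes y_i=\nullv$;

\item[(ii)] every nonzero tensor $\xi\otimes y\in S$ is a multiple of some
$\xi_i\otimes y_i$;

\item[(iii)] $S\cap(\R^3\otimes y_j+\xi_j\otimes\R^3)=\R\,\xi_j\otimes y_j$
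for each $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose six generic unit vectors $\xi_i$, so that any three are independent
and no nonzero quadratic form vanishes on all six. Let $\tilde y_i$ be the
columns of a $3\times6$ matrix whose rows form a basis of the linear
relations among the $\xi_i$. Then $\sum_i\xi_i\otimes\tilde y_i=\nullv$.
Moreover, $\sum_id_i\tilde y_i=\nullv$ iff there is a linear form $g$ with
$d_i=g(\xi_i)$ for all $i$. A nonzero $g$ vanishes on at most two of the
$\xi_i$, so any three of the $\tilde y_i$ are independent. Writing
$\tilde y_i=c_iy_i$ gives (i).

Let $T=\sum_id_i\,\xi_i\otimes\tilde y_i$. For (ii), suppose that
$T=\xi\otimes y\ne\nullv$. For (iii), suppose that
$T\in\R^3\otimes y_j+\xi_j\otimes\R^3$ and put $\xi=\xi_j$. Let $l_1,l_2$
be independent linear forms vanishing at $\xi$. Each vector
$\sum_id_il_k(\xi_i)\tilde y_i$ is null in the first case and a multiple of
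$y_j$ in the second. In both cases there are linear forms $g_1,g_2$ with
$$
  d_il_k(\xi_i)=g_k(\xi_i),\qquad k=1,2,\quad\hbox{whenever }
  \xi_i\notin\R\xi.
$$
The quadratic form $l_1g_2-l_2g_1$ vanishes at all six points, hence
identically. Thus $g_k=cl_k$ for a common constant $c$, and $d_i=c$
whenever $\xi_i\notin\R\xi$. In the sum
$T=\sum_i(d_i-c)\,\xi_i\otimes\tilde y_i$, only a term with
$\xi_i\in\R\xi$ can therefore be nonzero. This proves (ii) and (iii).
\end{proof}

The assertions of the lemma are symmetric in $\xi$ and $y$. Below, a hat
marks the object obtained by exchanging the roles of these variables. Put
$\rho_i(\xi)=\dist{\xi}{\R\xi_i}$, $\sigma_i(y)=\dist{y}{\R y_i}$ and
$$
  \omega(\xi,y)=\dist{\xi\otimes y}{S},\qquad
  \omega_1(\xi,y)=\dist{\xi\otimes y}{S+\xi_1\otimes\R^3}.
$$
The functions $\omega$, $\omega_1$ and $\hat\omega_1$ are Hilbertian
seminorms in each variable, and they vanish at the pairs $(\xi_i,y_i)$.

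By Lemma \ref{lem:six}(ii), the only zeros of $\omega$ on
$\Usfer\times\Usfer$ are the pairs $(\pm\xi_i,\pm y_i)$. By (iii), the
derivative of $(\xi,y)\mapsto\xi\otimes y\ ({\rm mod}\ S)$ along
$\Usfer\times\Usfer$ is injective at each of them. Compactness then gives
$\omega(\xi,y)\asymp\min_i[\rho_i(\xi)+\sigma_i(y)]$ on
$\Usfer\times\Usfer$. When an index $j$ is fixed, write
$\xi=t\xi_j+\zeta$ with $\zeta\perp\xi_j$. For each $\epsilon>0$ it follows
that
\begin{equation}   \label{eq:omega}
  \omega(\xi,y)\asymp\sqrt{\sigma_j(y)^2t^2+\|\zeta\|^2}
  \qquad\hbox{if } y\in\Usfer \hbox{ and }
  \min_{i\ne j}\sigma_i(y)\ge\epsilon,
\end{equation}
with a constant independent of $\xi$ and $y$. Next,
$\omega_1(\xi_1,\cdot)=0$, and by (iii) the kernel of $\omega_1(\cdot,y_1)$
is exactly $\R\xi_1$. Hence
\begin{equation}   \label{eq:omega1}
  \omega_1(\cdot,y)\asymp\rho_1,\qquad\hbox{uniformly for } y\in\Usfer
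  \hbox{ near } \pm y_1.
\end{equation}

\begin{theorem}[No affine selection of the affine hulls]    \label{thm:three}
There is an odd fan $\Kmap:\R^3\rightrightarrows\R^3$ such that no affine
map $a$ satisfies $a(\xi)\in\aff\Kmap(\xi)$ for all $\xi\in\R^3$.
\end{theorem}

\begin{proof}
It suffices to find $h$ satisfying $(\mathcal F)$ and
\begin{equation}   \label{eq:values}
  h(\xi_1,\pm y_1)=\pm1,\qquad h(\xi_i,\pm y_i)=0,\quad i=2,\dots,6.
\end{equation}
Indeed, for the corresponding fan, $\langle\cdot,y_i\rangle$ is constant on
$\aff\Kmap(\xi_i)$, with value $1$ if $i=1$ and $0$ otherwise. A map $a$ as
in the statement is linear, since $\Kmap(\nullv)=\{\nullv\}$. Lemma
\ref{lem:six}(i) would then give
$0=\sum_ic_i\langle a(\xi_i),y_i\rangle=c_1>0$.

We first interpolate the values (\ref{eq:values}). We then restore
convexity by adding terms that vanish at the six pairs.

\smallskip
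{\it Step 1: interpolation.} For each $j$, the components $\zeta$ of the
five vectors $\xi_i$, $i\ne j$, are pairwise independent. So there is an
odd p.h. function $E_j$ on $\xi_j^\perp$, smooth off the origin, such that
$t=E_j(\zeta)$ at each of these five vectors. In the coordinates associated
with $j=1$, let $\lambda(\xi)=t-E_1(\zeta)$. Then $\lambda(\xi_1)=1$ and
$\lambda(\xi_i)=0$ for $i\ne1$.

Let $\alpha$ be an odd p.h. function on $\R^3$, smooth off the origin and
equal to $\langle\cdot,\xi_1\rangle$ near $\pm\xi_1$. Choose its support on
$\Usfer$ so close to $\pm\xi_1$ that it contains no other $\pm\xi_i$ and
that $\hat\omega_1(\xi,\cdot)\asymp\sigma_1$ holds uniformly on it. Choose
$\hat\lambda$ and $\hat\alpha$ symmetrically, and set
$$
  b(\xi,y)=\lambda(\xi)\hat\alpha(y)+\alpha(\xi)\hat\lambda(y)
  -\alpha(\xi)\hat\alpha(y).
$$
This function is odd and p.h. in each variable, and it takes the values
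(\ref{eq:values}). The function $e=\hat\lambda-\hat\alpha$ is Lipschitz
and vanishes on all six lines $\R y_i$. Thus, for some $\ell>0$,
\begin{equation}   \label{eq:bsplit}
  b(\cdot,y)=\hat\alpha(y)\lambda+e(y)\alpha,\qquad
  |e(y)|\le\ell\min_i\sigma_i(y).
\end{equation}

{\it Step 2: correcting terms.} The Hessian of $\alpha$ vanishes near all
the points $\pm\xi_i$. Choose a smooth even function
$q\ge\ell\|\Der^2\alpha\|$ on $\R^3\backslash\{\nullv\}$ that is positively
homogeneous of degree $-1$ and also vanishes near these points. In the
coordinates associated with $j$, define for $\zeta\ne\nullv$
$$
  \phi_j(t,\zeta)=\int_{E_j(\zeta)}^t(t-r)\,q(r,\zeta)\,dr.
$$
The function $\phi_j$ is smooth, nonnegative, even and p.h., and
$\partial_t^2\phi_j=q$. It vanishes near $\pm\xi_i$ for $i\ne j$, because
there $q=0$ on the whole segment of integration. For
$1/2\le\|\zeta\|\le1$, the functions $q(\cdot,\zeta)$ vanish outside a fixed
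bounded interval. In this range of $\zeta$, therefore,
\begin{equation}   \label{in:phi}
  \phi_j,\ \Der_\zeta\phi_j,\ \Der^2_\zeta\phi_j=O(1+|t|),\qquad
  \partial_t\phi_j,\ \Der_\zeta\partial_t\phi_j=O(1).
\end{equation}
In particular, by homogeneity, $\phi_j$ is bounded on
$\Usfer\backslash\{\pm\xi_j\}$.

Fix $\delta\in(0,1)$ so small that a unit vector is within distance
$\delta$ of at most one line $\R y_i$ and of at most one line $\R\xi_i$.
Let $\chi:[0,+\infty)\longrightarrow[0,1]$ be smooth, equal to $1$ on
$[0,\delta/2]$ and to $0$ on $[\delta,+\infty)$. Put
$$
  u_j(\xi,y)=\phi_j(\xi)\,\sigma_j(y)\,
  \chi\left(\frac{\sigma_j(y)\|\xi\|}{\rho_j(\xi)\|y\|}\right),
$$
with $u_j=0$ if $\rho_j(\xi)=0$ or $y=\nullv$. Each $u_j$ is even and p.h.
in each variable and vanishes at all the pairs $(\xi_i,y_i)$. We shall
prove that, for a sufficiently large constant $B$, the following functions
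are convex:
$$
  \hat\alpha(y)\lambda+B\omega_1(\cdot,y),\quad\forall y\in\Usfer;
  \leqno ({\rm a})
$$
$$
  e(y)\alpha+\sum_iu_i(\cdot,y)+B\omega(\cdot,y),\quad\forall y\in\Usfer;
  \leqno ({\rm b})
$$
$$
  u_j(\xi,\cdot)+B\omega(\xi,\cdot),\quad\forall\xi\in\Usfer,\ \forall j.
  \leqno ({\rm c})
$$

{\it Step 3: proof of {\rm (a)}.} By Lemma \ref{lem:curv}(ii), applied on
$\xi_1^\perp$, adding a fixed multiple of $\rho_1$ makes both $\lambda$ and
$-\lambda$ convex. The function $\hat\alpha$ is bounded on $\Usfer$, and
(\ref{eq:omega1}) holds on its support. So the claim follows from Lemma
\ref{lem:curv}(i).

\smallskip
{\it Step 4: proof of {\rm (b)}.} Fix $y\in\Usfer$ and choose $j$
minimizing $s=\sigma_j(y)$. For $i\ne j$ one has $\sigma_i(y)\ge\delta$,
hence $u_i(\cdot,y)=0$. If $s=0$, then $e(y)$ and $u_j(\cdot,y)$ vanish as
well. Suppose that $0<s\le1$, and make the linear change of variable
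$\tau=st$. Then $g=u_j(\cdot,y)+e(y)\alpha$ becomes $g=\Phi\chi_s+A$, where
$$
  \Phi=s\phi_j(\tau/s,\zeta),\qquad
  \chi_s=\chi\left(\sqrt{s^2+\tau^2/\|\zeta\|^2}\right),\qquad
  A=e(y)\alpha(\tau/s,\zeta).
$$
We estimate $\Der^2g$ on the sphere $\tau^2+\|\zeta\|^2=1$, where
$\|\xi\|\ge1$. All bounds are uniform in $y$.

On the support of $\chi_s$ one has $|\tau|\le\|\zeta\|$, so
$\|\zeta\|\ge1/2$. Thus $\chi_s$ has bounded derivatives up to order two.
By (\ref{in:phi}), the same is true of $\Phi$ on this support, with the
single exception of $\partial_\tau^2\Phi=q(\xi)/s$. By (\ref{eq:bsplit})
and the choice of $q$, the second derivatives of $A$ are bounded, with the
single exception of $\partial_\tau^2A$, for which
$|\partial_\tau^2A|\le q(\xi)/s$. Consequently, all second derivatives of
$g$ other than $\partial_\tau^2g$ are bounded, and
$$
  \partial_\tau^2g\ge-(1-\chi_s)\frac{q(\xi)}{s}-O(1).
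$$
Where $\chi_s<1$, one has
$s\|\xi\|\ge\max\{|\tau|,\delta\|\zeta\|/2\}\ge\delta/3$. There, by
homogeneity, $q(\xi)/s\le3\delta^{-1}\max_{\Usfer}q$. Hence $\Der^2g$ is
bounded from below on the sphere. By Lemma \ref{lem:curv}(ii), adding a
fixed multiple of $\sqrt{\tau^2+\|\zeta\|^2}$ makes $g$ convex. Claim (b)
now follows from (\ref{eq:omega}) and Lemma \ref{lem:curv}(i).

\smallskip
{\it Step 5: proof of {\rm (c)}.} Fix $\xi\in\Usfer$. One can assume that
$r=\rho_j(\xi)>0$ and $\phi_j(\xi)>0$. The latter implies
$\min_{i\ne j}\rho_i(\xi)\ge\epsilon$ for a fixed $\epsilon>0$. Write
$y=(\tau/r)y_j+\eta$, with $\eta\perp y_j$. The symmetric form of
(\ref{eq:omega}) gives $\omega(\xi,y)\asymp\sqrt{\tau^2+\|\eta\|^2}$,
uniformly in $\xi$. Moreover,
$$
  u_j(\xi,y)=\phi_j(\xi)\left[\|\eta\|+
  \|\eta\|\,\psi\left(r^2+\tau^2/\|\eta\|^2\right)\right],
  \qquad\psi(v)=\chi(v^{-1/2})-1.
$$
The first term in the brackets is convex. The function $\psi$ is smooth,
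constant near $0$ and null near $+\infty$. So the second term vanishes on a
fixed conic neighbourhood of the axis $\eta=\nullv$, and its Hessian is
bounded on the sphere $\tau^2+\|\eta\|^2=1$, uniformly in $r$. Since
$\phi_j$ is bounded, the two parts of Lemma \ref{lem:curv} yield (c).

\smallskip
{\it Step 6: conclusion.} Increase $B$ so that the symmetric versions of
(a), (b) and (c) also hold, and define
$$
  h=b+\sum_{j=1}^6(u_j+\hat u_j)+B(7\omega+\omega_1+\hat\omega_1).
$$
Let $y\in\Usfer$. By (\ref{eq:bsplit}), $h(\cdot,y)$ is the sum of the
functions in (a) and (b), the six functions
$\hat u_j(\cdot,y)+B\omega(\cdot,y)$, and $B\hat\omega_1(\cdot,y)$. All of
them are convex. By symmetry, $h(\xi,\cdot)$ is convex for $\xi\in\Usfer$.
All terms are p.h. in each variable. Finally, $b$ is odd in each variable,
while the other terms are even in each variable and vanish at the pairs
$(\xi_i,y_i)$. Thus $h$ satisfies $(\mathcal F)$ and (\ref{eq:values}).
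\end{proof}

\begin{remark}[Symmetric values]
Asymmetric values are essential in Proposition \ref{pro:lower} and Theorem
\ref{thm:three}: an odd fan whose values are all centrally symmetric has a
linear selection. Indeed, let $z(\xi)$ be the centre of $\Kmap(\xi)$. Then
$h(\xi,y)=\langle z(\xi),y\rangle+w(\xi,y)$, where
$w(\xi,y)=\frac12[h(\xi,y)+h(\xi,-y)]$ is convex in $\xi$. The map $z$ is
Lipschitz, hence differentiable at some point $\xi_0$. For $t>0$, add the
two inequalities
$h(\xi_0\pm t\xi,\pm y)-h(\xi_0,\pm y)\le th(\xi,y)$. By the convexity of
$w(\cdot,y)$, this gives
$\langle z(\xi_0+t\xi)-z(\xi_0-t\xi),y\rangle\le2th(\xi,y)$. Dividing by
$2t$ and letting $t\downarrow0$, one finds
$\Der z(\xi_0)\xi\in\Kmap(\xi)$ for every $\xi$.
\end{remark}

The preceding results have the following consequences for the constraint
system of $(\MPEC)$.

\begin{corollary}[Response rules for the follower]    \label{cor:vep}
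\
\begin{itemize}
\item[(i)] Let $\Kmap$ be concave, with nonempty compact values. There is
an affine map $a$, depending only on $\Kmap$, such that for all $f$ and $C$
$$
  \dist{a(\xi)}{\Equi(\xi)}\le\Lambda\diam\Kmap(\xi)
  \qquad\hbox{whenever }\Equi(\xi)\ne\varnothing.
$$
If the maps $f(\xi,\cdot,z)$ are Lipschitz with constant $\ell_f$, then for
the same $\xi$ one has
$\varsigma(\xi,a(\xi))\le(1+\ell_f)\Lambda\diam\Kmap(\xi)$.

\item[(ii)] There is an absolute constant $c_*>0$ such that, for all
$p,n\ge3$, some odd fan $\Kmap:\R^p\rightrightarrows\R^n$ has
$\defect\Kmap>c_*\sqrt{\min\{p,n\}}$. For this fan, whatever $f$ and $C$
are, no map $x(\cdot)$ that is G\^ateaux differentiable at $\nullv$
satisfies
$$
  \varsigma(\xi,x(\xi))\le c_*\sqrt{\min\{p,n\}}\,\diam\Kmap(\xi)
$$
on a neighbourhood of $\nullv$. The same holds with
$\dist{x(\xi)}{\Equi(\xi)}$ on the left-hand side.

\item[(iii)] In {\rm (ii)} one can choose $C$ and an affine $f$ so that,
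for $\xi$ near $\nullv$, the mapping $\Equi$ is Lipschitz with nonempty
convex compact values, and the error bound
$\dist{x}{\Equi(\xi)}\le\varsigma(\xi,x)$ holds for all $x\in\R^n$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Apply (\ref{in:upper}) to a point of $\Equi(\xi)\subseteq\Kmap(\xi)$.
The function $\varsigma(\xi,\cdot)$ vanishes at that point and, under the
additional assumption, is Lipschitz with constant $1+\ell_f$.

(ii) The fan is obtained as in the proof of Theorem \ref{thm:main}, with
Theorem \ref{thm:three} in place of Example \ref{ex:strip}. Put
$c=c_*\sqrt{\min\{p,n\}}$. Either inequality implies
$\mu(\xi,x(\xi))\le c\diam\Kmap(\xi)$ near $\nullv$, and in particular
$x(\nullv)=\nullv$. Replace $\xi$ with $t\xi$, divide by $t$ and let
$t\downarrow0$. By homogeneity, the linear map $\Der x(\nullv)$ satisfies
(\ref{in:defect}), contrary to $\defect\Kmap>c$.

(iii) Take $C=\R^n_+$ and $f(\xi,x,z)=(1,\dots,1)+z-x$. Whenever
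$\diam\Kmap(\xi)\le1$, one has $\Equi(\xi)=\Kmap(\xi)$, and hence
$\dist{x}{\Equi(\xi)}=\mu(\xi,x)\le\varsigma(\xi,x)$.
\end{proof}

\begin{remark}[The cost of fixing the index set]
Suppose that one wishes to majorize $\nu$ by a supremum over a fixed family
$\Ufam$ of affine maps, requiring
$$
  \Kmap(\xi)\subseteq\Ufam(\xi),\qquad
  \diam\Ufam(\xi)\le c\diam\Kmap(\xi),\qquad\forall\xi\in\R^p.
$$
Each member of $\Ufam$ then satisfies (\ref{in:defect}), so
$c\ge\defect\Kmap$. If $\Kmap$ is an odd fan, $c=2\Lambda$ can be achieved.
Take $a$ from Proposition \ref{pro:upper}, and let $\Ufam$ consist of the
maps $a+l(\cdot)v$, where $\|v\|\le\Lambda$ and $l$ is a linear form
dominated by the seminorm $\diam\Kmap(\cdot)$. By the Hahn--Banach theorem,
$\Ufam(\xi)$ is the ball with centre $a(\xi)$ and radius
$\Lambda\diam\Kmap(\xi)$. Thus, for odd fans with $p,n\ge3$, the worst-case
cost of this reduction is also of exact order $\sqrt{\min\{p,n\}}$. The
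constructions above give no lower estimate for odd fans with
$\min\{p,n\}=2$.
\end{remark}


\end{document}
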